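# Sharp Asymptotics for Worst-Case Gradient Preservation in Low-Rank Adaptation at Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) with a fixed matrix $A\in\mathbb R^{r\times n}$ sees the gradient only through a rank-$r$ projection. Ding et al. (2026) asked how much gradient energy such a projection can guarantee when every gradient row satisfies $\|z\|_1\le\sqrt s\|z\|_2$. They showed that an Equiangular Tight Frame (ETF) guarantees the fraction $\frac rn(1-(s-1)\delta)$, where $\delta=\sqrt{\frac{n-r}{r(n-1)}}$, and stated that this is optimal. We determine the optimum asymptotically. If $2r\le n\le r^{O(1)}$ and $\log^2(n/s)\ll s\ll n$, it equals
$$\frac rn\Big(1-(1+o(1))\min\big\{1,\ \delta\sqrt{2s\log(n/s)}\big\}\Big)^2 .$$
A random projection attains this value by Gordon's theorem. Our main contribution is the matching upper bound for every projection, including the leading constant. In this regime the ETF bound is not the optimum.

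## 1. Introduction

LoRA (Hu et al., 2022) fine-tunes a weight matrix in the form $W=W_0+\frac\alpha rBA$, where $A\in\mathbb R^{r\times n}$ has small rank. When $A$ is fixed and $B$ is trained, each update lies in the row space of $A$. This space is often chosen before any gradient is seen, so it is natural to ask which choice retains the most gradient energy in the worst case.

Ding et al. (2026) studied this question for gradients with *$s$-effective freedom*, meaning that each row satisfies $\|z\|_1\le\sqrt s\|z\|_2$. Their Theorem 3.3 states that, for $s<1+1/\delta$, the best guaranteed fraction is $\frac rn(1-(s-1)\delta)$ and that only ETFs attain it. This guarantee deteriorates linearly in $s$ and ends at $s\asymp\sqrt r$. Moreover, their argument bounds the retained energy only from below (see Section 4). An optimality theorem needs a poorly preserved gradient for *every* projection.

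We construct such gradients. For $2r\le n\le r^{O(1)}$ and $\log^2(n/s)\ll s\ll n$, our results are as follows.

- We find the optimal fraction with its leading constant, and show that the row space of a Gaussian matrix attains it (Theorem 3.2). The formula extends up to and beyond $s\sim r/(2\log(n/r))$, where the optimum becomes $o(r/n)$.
- In the range $s<1+1/\delta$, the optimal relative loss is $(1+o(1))\delta\sqrt{8s\log(n/s)}$, which is of smaller order than $(s-1)\delta$ (Corollary 3.3).
- Below the threshold on $s$, we obtain convergence rates for fixed-$A$ LoRA with the standard step size. Under the Polyak–Łojasiewicz (PL) condition, no choice of $A$ improves the exponent by more than a factor $2+o(1)$ (Corollary 3.4).

## 2. Related Works

Hao et al. (2024) interpreted LoRA as gradient compression. Ding et al. (2026) introduced the worst-case criterion used here and derived convergence rates from it.

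After normalization, this criterion is the square of the $\ell_1$-constrained minimal singular value of Tang & Nehorai (2011), who bounded that value for subgaussian matrices. Sharper guarantees for random matrices follow from Gordon (1988); see Rudelson & Vershynin (2006) and Chandrasekaran et al. (2012). Oymak & Tropp (2018) proved universality within a large class of random ensembles. These results do not limit what a specially designed matrix can achieve.

For arbitrary matrices, the closest result is the Gelfand width estimate of Kashin (1977) and Garnaev & Gluskin (1984); see also Foucart et al. (2010). It shows that the optimum vanishes at some $s\asymp r/\log(en/r)$, up to absolute constants. It does not give the asymptotic value below that point. Recent comparisons of random and optimal sections of convex bodies (Guédon et al., 2026) also leave the leading constants undetermined. The general lower bound of order $\sqrt{s/r}$ for restricted isometry constants (Foucart & Rauhut, 2013, Chapter 6) concerns two-sided distortion and has no logarithmic factor.

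## 3. Our Work

### 3.1. Update Dynamics and Preserved Energy

Let $P=A^\top(AA^\top)^\dagger A$ have rank $r$. For an $L_f$-smooth loss $f$, the prototypical LoRA update of Ding et al. (2026) is
$$W_{t+1}=W_t-\tfrac1{L_f}\nabla f(W_t)P.\tag{1}$$
Define
$$\mathcal C_s=\{z\in\mathbb R^n:\|z\|_1\le\sqrt s\|z\|_2\},\qquad \Omega_s(P)=\min_{0\ne z\in\mathcal C_s}\frac{\|Pz\|_2^2}{\|z\|_2^2}.$$
Summing over rows shows that $\Omega_s(P)$ is the minimum of $\|ZP\|_F^2/\|Z\|_F^2$ over all nonzero $Z$ with $s$-effective freedom. Throughout, we write
$$\omega_s(P)=\sqrt{\tfrac nr\,\Omega_s(P)},\qquad L=\log(n/s),\qquad \theta=\delta\sqrt{2sL}.$$

**Assumption 3.1.** The parameters vary along a sequence with $1\le r\le n/2$, $s/n\to0$ and $s/L^2\to\infty$.

### 3.2. Optimal Gradient Preservation

**Theorem 3.2.** *Under Assumption 3.1, suppose that either (a) $n\le r^C$ for a fixed $C$, or (b) $\theta L\to0$. Then*
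$$\max_{\operatorname{rank}P=r}\ \omega_s(P)=1-(1+o(1))\min\{1,\theta\},\tag{2}$$
*where the maximum is over orthogonal projections. With probability tending to one, the same formula holds for the projection onto the row space of an $r\times n$ standard Gaussian matrix.*

The proof is in Appendices A.1–A.5. The upper bound makes no assumption on the coherence or the column norms of $A$. Case (a) includes all dimensions in which a real ETF can exist, since existence requires $n\le r(r+1)/2$.

**Corollary 3.3.** *Under Assumption 3.1, if $n\le r^C$ and $s<1+1/\delta$, then*
$$\max_P\Omega_s(P)=\frac rn(1-\epsilon^\star),\qquad \epsilon^\star=(1+o(1))\,\delta\sqrt{8s\log(n/s)}=o\big((s-1)\delta\big).$$

### 3.3. Convergence Analyses

**Corollary 3.4.** *Assume the hypotheses of Theorem 3.2 and $\limsup\theta<1$, and put $\Omega^\star=\frac rn(1-\theta)^2$. Consider $L_f$-smooth losses with finite infimum $f^\star$ whose gradients have $s$-effective freedom.*

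*(i) With probability tending to one, a Gaussian $A$ makes (1) satisfy, for all these losses,*
$$\frac1T\sum_{t<T}\|\nabla f(W_t)\|_F^2\le\frac{(2+o(1))L_f\,(f(W_0)-f^\star)}{\Omega^\star T}.$$
*Under the PL condition $\|\nabla f\|_F^2\ge2\mu(f-f^\star)$, it also gives*
$$f(W_t)-f^\star\le\big(1-(1-o(1))\mu\Omega^\star/L_f\big)^t(f(W_0)-f^\star).$$

*(ii) For every $A$ of rank $r$ and every $0<\mu\le L_f$, some nonconstant loss in this class satisfies the PL condition and*
$$f(W_t)-f^\star\ge\big(1-(1+o(1))\mu\Omega^\star/L_f\big)^{2t}(f(W_0)-f^\star).$$

The proof is in Appendix A.6.

## 4. Discussion with Related Works

The coherence estimate of Ding et al. (2026) correctly gives $\Omega_s(P)\ge\frac rn(1-(s-1)\delta)$ for an ETF. After their Eq. (57), the general form of this lower bound is identified with $\Omega_s(P)$ itself, and optimality is deduced from that identification. Corollary 3.3 shows that the resulting upper bound fails over the class of all gradients with $s$-effective freedom. Theorem 3.2 supplies the correct bound in our regime. A particular ETF may still perform better than its coherence guarantee.

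The achievability half of Theorem 3.2 is a standard use of Gordon's theorem. The new half is the converse, which starts from a random sparse vector and uses the columns most correlated with it to cancel part of its image. Several ingredients have antecedents:

- Selecting the extreme responses to a random set is familiar from discrepancy theory (Erdős & Spencer, 1972).
- Our trace and Hadamard-power estimates are in the tradition of Welch (1974), Alon (2009), and Latała & Nayar (2019).
- We use Maurey's sampling argument (Pisier, 1981), an energy argument like that of Frieze & Kannan (1999), and a splitting by magnitude in the spirit of Kadec & Pełczyński (1962).
- Lemma A.4 uses Carleman's classical device of inserting a weight into Cauchy's formula.

## 5. Conclusion

For $2r\le n\le r^{O(1)}$ and $\log^2(n/s)\ll s\ll n$, we have determined the optimal worst-case gradient preservation and shown that random projections attain it asymptotically. The result does not address fixed small ranks, such as those in the experiments of Ding et al. It also leaves open the range $s=O(\log^2(n/s))$, and superpolynomial $n$ outside case (b). For $\theta\ge1$ we prove that the optimum is $o(r/n)$, but not that it is exactly zero.

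## A. Theoretical Results

All estimates are for sufficiently late terms of the sequence. Since $r\le n/2$, we have $1/(2r)\le\delta^2\le1/r$. Given $k$, let $I_1,\dots,I_k$ be uniform column indices and $\sigma_1,\dots,\sigma_k$ uniform signs, all independent, and put
$$v=k^{-1/2}\sum_{t\le k}\sigma_te_{I_t}.$$

### A.1. The Guarantee for Random Projections

For a closed subset $S$ of the unit sphere, let $w(S)=\mathbb E\max_{z\in S}\langle g,z\rangle$, where $g$ is standard Gaussian.

**Lemma A.1 (Gordon, 1988).** *If $w(S)<r/\sqrt{r+1}$, a uniformly random subspace of codimension $r$ misses $S$ with probability at least $1-3.5\exp\big(-(r/\sqrt{r+1}-w(S))^2/18\big)$.*

Let $S_0$ be the set of unit vectors in $\mathcal C_s$. Split $g$ by clipping its coordinates at $\sqrt{2L}$. Since $\mathbb E(|g_1|-\sqrt{2L})_+^2\le e^{-L}=s/n$, we obtain $w(S_0)\le\sqrt s(\sqrt{2L}+1)$.

Fix $\eta>0$ and put $y=(1+\eta)\theta$. We show that $\omega_s(P)\ge1-y$ with probability tending to one, and may assume $y<1$. Define $\psi\le\pi/4$ by $\sin\psi=\sqrt{r/n}\,(1-y)$. Let $S$ consist of the unit vectors within angle $\psi$ of $S_0$.

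For $0\le a\le b$, the function $a\cos t+b\sin t$ is nondecreasing on $[0,\pi/4]$. Taking $a=\max_{S_0}\langle g,z\rangle$ and $b=\|g\|_2$ gives
$$w(S)\le w(S_0)\cos\psi+\sqrt n\sin\psi.$$
Here $\cos^2\psi\le1-r/n+2yr/n=(1+o(1))r\delta^2$, because $\theta r/n\le\sqrt{2sL/n}\to0$. Hence
$$w(S)\le\sqrt r-(\eta-o(1))\,\theta\sqrt r .$$
Since $\theta\sqrt r\ge\sqrt{sL}\to\infty$, Lemma A.1 shows that $\ker P$ misses $S$ with probability tending to one. On that event $\|Pz\|_2\ge\sin\psi$ for all $z\in S_0$, as required.

### A.2. The Converse for Small Loss

**Proposition A.2.** *Fix $\eta\in(0,1)$. Under Assumption 3.1 and $\theta L\to0$, no sequence of projections satisfies $\omega_s(P)\ge1-(1-\eta)\theta$.*

*Proof.* Suppose such a sequence exists. Put
$$G=\tfrac nrP,\qquad \epsilon=2(1-\eta)\theta,\qquad M=G-(1-\epsilon)I.$$
Then $z^\top Mz\ge0$ on $\mathcal C_s$, and $\operatorname{tr}M=n\epsilon$. Thus $T=\{j:M_{jj}\le2\epsilon\}$ has at least $n/2$ elements. Testing 2-sparse vectors gives $|M_{jl}|\le2\epsilon$ for $j,l\in T$.

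**Step 1: large entries have little energy.** For $j\in T$, define
$$h_i=\tfrac rnG_{ij}\mathbf 1\{i\ne j,\ |G_{ij}|>6\delta\sqrt L\},\qquad \beta=e_j^\top Gh.$$
Then $h^\top Gh\le\frac nr\|h\|_2^2=\beta$ and $\|h\|_1\le\beta/(6\delta\sqrt L)$. If $\beta>2\epsilon$, set $a=2\epsilon/\beta<1$. Since $\|ah\|_1\le\frac{4\sqrt2}6\sqrt s\le\sqrt s-1$, the vector $z=e_j-ah$ lies in $\mathcal C_s$. But $z^\top Mz\le2\epsilon-2a\beta+a^2\beta<0$. Therefore $\beta\le2\epsilon$.

Let $\zeta_{tj}=\sigma_t(G-I)_{I_tj}/\delta$. The identity $(G-I)^2=(n/r-2)G+I$ and the preceding bound give, uniformly for distinct $j,l\in T$,
$$\mathbb E\zeta_{tj}^2=1+o(1),\qquad |\mathbb E\zeta_{tj}\zeta_{tl}|\le|G_{jl}|\le2\epsilon,\qquad \mathbb E[\zeta_{tj}^2;\,|\zeta_{tj}|>6\sqrt L]\le5\epsilon.\tag{3}$$

**Step 2: stopped products.** Choose $k=\lceil\min\{L^3,L\sqrt s\}\rceil$, so that $L^2\ll k\ll s$ and $k^2\ll n$. Set
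$$\alpha=\eta/4,\qquad b=(1-\alpha)\sqrt{2L},\qquad y_{tj}=b\zeta_{tj}/\sqrt k,\qquad K=e^{(1-\alpha)L}.$$
Let $f_j^\pm(t)$ be the martingale $\prod_{t'\le t}(1\pm y_{t'j})$, stopped when its absolute value first exceeds $K$.

By (3), $|y_{tj}|=o(1)$ outside an event that contributes $o(1/k)$ to $\mathbb Ey_{tj}^2$. Also $|\mathbb Ey_{tj}y_{tl}|=o(1/k)$ for $j\ne l$. Apply, at each step,
$$|(1+y)(1+y')|\le(1+y)(1+y')+8y^2\mathbf 1_{|y|>1}+8y'^2\mathbf 1_{|y'|>1},$$
taking the increment of a stopped process to be zero. Uniformly for $t\le k$, $j\neq l$ and all choices of signs, this gives
$$\mathbb E|f_j^\pm(t)|\le1+o(1),\qquad \mathbb E|f_j^\pm(t)f_l^\pm(t)|\le1+o(1).\tag{4}$$
Summing the variances of the increments, and using $f^2\le K|f|$ before stopping, gives
$$\mathbb Ef_j^\pm(k)^2=O(LK)=o(n/s).\tag{5}$$

Next, $|1+y|^{1+\alpha}\le1+(1+\alpha)y+O(y^2)$ for all real $y$. Use this on the exceptional event and Taylor's formula elsewhere. We get
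$$\mathbb E|f_j^\pm(k)|^{1+\alpha}\le\exp\big((1+o(1))\alpha(1+\alpha)b^2/2\big).$$
Dividing by $K^\alpha$ yields
$$\mathbb E\big[|f_j^\pm(k)|;\text{ stopped}\big]\le e^{-(\alpha^3(1-\alpha)-o(1))L}=o(1).\tag{6}$$

Put $F_j=(f_j^+(k)-f_j^-(k))/2$. Then $F_j=\sum_ty_{tj}W_j(t)$, where
$$W_j(t)=\tfrac12\sum_\pm f_j^\pm(t-1)\,\mathbf 1\{f_j^\pm\text{ has not stopped by time }t-1\}.$$
By (6), $\mathbb EW_j(t)=1+o(1)$. Orthogonality of martingale increments, with (3) and (4), now gives
$$\mathbb E\Big[F_j\,k^{-1/2}\sum_t\zeta_{tj}\Big]=(1+o(1))b,\qquad |\mathbb EF_jF_l|\le2b^2|G_{jl}|\quad(j\ne l).\tag{7}$$

**Step 3: the test vector.** Let $u=(1-\alpha)\frac{\sqrt s}{|T|}\sum_{j\in T}F_je_j$ and $z=v-u$. By (5), $\mathbb E\|u\|_2^2=o(1)$. Using (7) and $\sum_{j\ne l}G_{jl}^2\le n^2/r-n\le n^2\delta^2$, we find
$$\mathbb Ev^\top Mv=\epsilon,\qquad \mathbb Ev^\top Mu=((1-\alpha)^2+o(1))\theta,\qquad \mathbb Eu^\top Mu\le o(\epsilon)+8\theta^2.$$
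Consequently,
$$\mathbb Ez^\top Mz\le-(\eta-o(1))\theta.\tag{8}$$

Let $X=\frac1{2|T|}\sum_{j\in T}(|f_j^+(k)|+|f_j^-(k)|)$. We have $\mathbb EX\ge1$, while (4) and (5) give $\mathbb EX^2\le1+o(1)$. Thus $X\to1$ in $L^2$. Moreover, $\|z\|_1\le\sqrt k+(1-\alpha)\sqrt sX$ and $\|z\|_2\to1$ in probability. Hence $z\in\mathcal C_s$ with probability $1-o(1)$.

To control the remaining event, condition on $u$ and $v$. Let $u'$ be the average of $m=\lfloor s/2\rfloor$ independent vectors, each equal to $\|u\|_1\operatorname{sgn}(u_j)e_j$ with probability $|u_j|/\|u\|_1$. If $u=0$, take $u'=0$. The vector $v-u'$ has at most $s$ nonzero entries, so
$$0\le\mathbb E_{u'}(v-u')^\top M(v-u')\le z^\top Mz+4\epsilon\|u\|_1^2/m\le z^\top Mz+12\epsilon X^2.$$
It follows that $\mathbb Ez^\top Mz\ge-12\epsilon\,\mathbb E[X^2;z\notin\mathcal C_s]=-o(\theta)$, contradicting (8). ∎

### A.3. Two Auxiliary Lemmas

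For larger $\theta$, the columns can be strongly correlated, and the proof of (4) breaks down. The first lemma removes correlations by averaging regression residuals over several scales.

**Lemma A.3.** *Let $(x_j)$ be a finite family in an inner product space with $\|x_j\|^2\le b$, and let $w,\Delta$ be positive integers. Define*
$$\mathcal D=\Big\{\sum_lh_lx_l:\|h\|_1\le1,\ \|h\|_\infty\le1/\Delta\Big\}.$$
*Let $p_j^a$ be the point of $2^a\mathcal D$ nearest to $x_j$. Put $y_j^a=x_j-p_j^a$ and $y_j=\frac1w\sum_{a=1}^wy_j^a$. Then:*

1. *$y_j=x_j-\sum_lh_{jl}x_l$, with $\sum_l|h_{jl}|\le2^w$ and $|h_{jl}|\le2^w/\Delta$.*
2. *$\|y_j\|^2\le\langle y_j,x_j\rangle$, and hence $\|y_j\|\le\|x_j\|$.*
3. *There are sets $\mathcal N(j)\ni j$ of size at most $w\Delta$ such that $|\langle y_j,y_l\rangle|\le8b/w^2$ unless $l\in\mathcal N(j)$ or $j\in\mathcal N(l)$. We call the latter pairs exceptional.*

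*Proof.* Item 1 follows from the definition. Since $0\in\mathcal D$, we have $\langle y_j^a,x_j\rangle\ge\|y_j^a\|^2$. Averaging and convexity give item 2.

Let $\phi_{ja}=\max_{d\in\mathcal D}\langle y_j^a,d\rangle$. The nearest-point condition says that $\langle y_j^a,p_j^a\rangle=2^a\phi_{ja}$. Therefore
$$\|y_j^{a-1}\|^2-\|y_j^a\|^2\ge2\langle y_j^a,p_j^a-p_j^{a-1}\rangle\ge2^a\phi_{ja},$$
so $\sum_{a=1}^w2^a\phi_{ja}\le b$.

Fewer than $\Delta$ indices $l$ satisfy $|\langle y_j^a,x_l\rangle|>\phi_{ja}$, since a signed average of $\Delta$ such vectors would lie in $\mathcal D$. Let $\mathcal N(j)$ consist of $j$ and these indices, for all $1\le a\le w$. For $l\notin\mathcal N(j)$,
$$\sum_{1\le a'\le a\le w}|\langle y_j^a,y_l^{a'}\rangle|\le\sum_{1\le a'\le a\le w}(1+2^{a'})\phi_{ja}\le4b.$$
Exchange $j$ and $l$, add the two estimates, and divide by $w^2$. ∎

The second lemma produces weights with a large linear part, $L^1$ norm at most about one, and a controlled second moment. Let $S_d$ denote the elementary symmetric polynomial of degree $d$.

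**Lemma A.4.** *Fix $\alpha\in(0,1/10)$ and put $\rho=\alpha/8$. There is a constant $C_\alpha$ such that, for all large $L$, there are real numbers $c_d$ with*
$$c_1\ge(1-3\alpha)\sqrt{2L},\qquad c_d^2\le(C_\alpha L)^d\ \ (d\ge1),\qquad \sum_d\frac{c_d^2}{d!}\le e^{(1-\alpha)L},\tag{9}$$
*and with the following property. Let $\zeta_1,\dots,\zeta_k$ be independent copies of a symmetric random variable $\zeta$, and put $\lambda=\sqrt{L/k}$. If*
$$\mathbb E\zeta^2\le1,\qquad k\,\mathbb E(\lambda|\zeta|-\rho)_+\le\rho,\tag{10}$$
*then $F=\sum_{d\text{ odd}}c_dk^{-d/2}S_d(\zeta_1,\dots,\zeta_k)$ satisfies $\mathbb E|F|\le1+\alpha$.*

*Proof.* Let $f(z)=\prod_t(1+z\lambda\zeta_t)$, and let $U$ be $\lambda\zeta$ clipped to $[-\rho,\rho]$. For $z=p+iy$ with $0\le p\le2$,
$$|1+z\lambda\zeta|\le1+pU+\frac{y^2U^2}{2(1-2\rho)}+|z|\,|\lambda\zeta-U|.$$
Since $\mathbb EU=0$, it follows that
$$\mathbb E|f(z)|\le\exp\big((1+\alpha/2)Ly^2/2+\rho|z|\big).\tag{11}$$

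Set $p_1=\sqrt2(1-\alpha)$ and $p_*=\sqrt2(1-2\alpha)$, and define
$$\Gamma(z)=\exp\Big(\tfrac{(1+\alpha)L}2\big[(z-p_1)^2-2\alpha^2\big]\Big),\qquad\text{so that }\Gamma(p_*)=1.$$
Consider the positively oriented boundary of the rectangle $p_1/2\le p\le p_1$, $|y|\le\sqrt{2/\alpha}$. Direct substitution gives
$$|\Gamma(z)|\,e^{(1+\alpha/2)Ly^2/2}\le e^{-\alpha^2L}\quad\text{on the top, right and bottom sides},\tag{12}$$
$$|\Gamma(z)|\,e^{L|z|^2/2}\le e^{(1+\alpha/2)(1-\alpha)^2L/2}\quad\text{on the left side}.\tag{13}$$
Define
$$c_d=\frac{L^{d/2}}{2\pi i}\int_{\text{left}}\frac{z^d\,\Gamma(z)}{z-p_*}\,dz.$$
These numbers are real by conjugation symmetry. Cauchy's formula and (12) give
$$c_dL^{-d/2}=p_*^d+O_\alpha\big(e^{-\alpha^2L}(2+\sqrt{2/\alpha})^d\big),$$
which proves the first two bounds in (9). The third follows from (13), Minkowski's inequality, and $\sum_dL^d|z|^{2d}/d!=e^{L|z|^2}$.

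Finally,
$$\sum_dc_dk^{-d/2}S_d=\frac1{2\pi i}\int_{\text{left}}\frac{f(z)\Gamma(z)}{z-p_*}\,dz.$$
By Cauchy's formula, (11) and (12), this differs from $f(p_*)$ by $o(1)$ in $L^1$. Its $L^1$ norm is therefore at most $e^{2\rho}+o(1)\le1+\alpha$. Taking the odd part does not increase this norm, because $\zeta$ is symmetric. ∎

### A.4. The Converse for Large Loss

**Proposition A.5.** *Fix $\eta\in(0,1)$ and $C$. Suppose that $2r\le n\le r^C$, $s\ge1$, $s/n\to0$ and $L^{-2}\le\theta\le1$. Then no sequence of projections satisfies $\omega_s(P)\ge1-(1-\eta)\theta$.*

*Proof.* The hypotheses imply $L\le r/s\le2L^5$. Consequently,
$$r/n=e^{-L+o(L)},\qquad L\le\log n\le2C\log s.\tag{14}$$
Suppose that $\omega:=\omega_s(P)\ge1-(1-\eta)\theta$. In particular, $\omega\ge\eta$.

Write $\frac nrP$ as the Gram matrix of $n$ vectors in $\mathbb R^r$. Keep the $N=\lceil n/2\rceil$ shortest ones, $a_1,\dots,a_N$, and sample all indices from $[N]$. Then
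$$\|a_j\|_2^2\le2,\qquad \frac1N\sum_j\|a_j\|_2^2\le1,\qquad \frac1N\sum_ja_ja_j^\top\preceq\frac2rI.\tag{15}$$
Fix the constants
$$\alpha=\eta/20,\quad B=2/\eta^2,\quad B_1=B^2/\alpha^2,\quad \kappa=\alpha/B_1,\quad \Lambda=B_1/\kappa.$$

**Step 1: separating functionals.** Let $\mathcal K$ be the set of powers of $4$ in $[s^{1/10},s^{1/5}]$. By (14), $|\mathcal K|\ge L/(30C)$. For $k\in\mathcal K$, put $Y=\sum_jv_ja_j$. Call the sample *good* if its indices are distinct and
$$\sum_{t\ne t'}\langle a_{I_t},a_{I_{t'}}\rangle^2\le1,\qquad \|Y\|_2^2\le1+k^{-1/3}.$$
A repeated index has probability at most $k^2/N$. By (15), the sum above has mean at most $2k^2/r$, and $\|Y\|_2^2$ has mean at most $1$ and variance at most $4/k+4/r$. So the sample is good with probability $1-o(1)$, uniformly in $k$.

Fix a good sample. If $u$ vanishes on the sampled indices and $\|u\|_1\le\sqrt s-\sqrt k$, then $v-u\in\mathcal C_s$ and $\|v-u\|_2\ge1$. Thus $\|Y-\sum_ju_ja_j\|_2\ge\omega$. Convex separation gives a unit vector $g_0$ with
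$$\langle g_0,Y\rangle\ge\omega+(\sqrt s-\sqrt k)\max_{j\text{ unsampled}}|\langle g_0,a_j\rangle|.$$
Put $g=g_0/\langle g_0,Y\rangle$ for good samples and $g=0$ otherwise. By (14), $k^{-1/3}=o(\theta)$, so good samples satisfy $1-\omega/\|Y\|_2\le(1-\eta+o(1))\theta$. Therefore
$$\|g\|_2\le\frac1\eta,\qquad \mathbb E\langle g,Y\rangle=1-o(1),\qquad \sqrt r\max_{j\text{ unsampled}}|\langle g,a_j\rangle|\le(1-\eta+o(1))\sqrt{2L}.\tag{16}$$

Let $\mathcal H$ be the $L^2$ space of the uniform probability measure on $[N]$. Define vectors $\tau_i^k\in\mathbb R^r$ and functions $x_j^k,x_j\in\mathcal H$ by
$$\tau_i^k=k^{-1/2}\sum_t\mathbb E[\sigma_tg\mid I_t=i],\qquad x_j^k(i)=\sqrt r\langle\tau_i^k,a_j\rangle,\qquad x_j=\frac1{|\mathcal K|}\sum_kx_j^k.$$
For every $\zeta\in\mathcal H$,
$$\sqrt r\,\mathbb E\Big[\langle g,a_j\rangle\,k^{-1/2}\sum_t\sigma_t\zeta(I_t)\Big]=\langle\zeta,x_j^k\rangle.\tag{17}$$
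Bessel's inequality gives $\frac1N\sum_i\|\tau_i^k\|_2^2\le\eta^{-2}$. Together with (15) and (16), this yields
$$\frac1N\sum_j\|x_j^k\|^2\le B,\qquad \frac1N\sum_jx_j(j)^2\le Br,\qquad \frac1N\sum_jx_j(j)=(1-o(1))\sqrt r.\tag{18}$$
By convexity, the first bound also holds for the $x_j$.

Given $I_t=i\ne j$, the index $j$ is sampled with probability at most $k/N$. Hence
$$|x_j(i)|\le\sqrt{rk}\Big(\frac2{\sqrt s}+\frac{2k}{\eta N}\Big)\le\sqrt r\,s^{-1/3}\qquad(i\ne j).\tag{19}$$

**Step 2: a nearly orthogonal family.** The $x_j$ depend linearly on the $a_j$, so they span a space $\mathcal V\subset\mathcal H$ of dimension at most $r$. If functions $f_j$ lie in a $d$-dimensional subspace of $\mathcal H$, then
$$\frac1N\sum_j|f_j(j)|\le\sqrt d\,\Big(\frac1N\sum_j\|f_j\|^2\Big)^{1/2}.\tag{20}$$
Indeed, an orthonormal basis $(\varphi_a)$ gives $|f_j(j)|^2\le\|f_j\|^2\sum_a\varphi_a(j)^2$, and Cauchy–Schwarz applies.

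Let $T_0=\{j:\|x_j\|^2\le B_1\}$. Its complement has size at most $\alpha^2N/B$. By (18), $\frac1N\sum_{j\notin T_0}|x_j(j)|\le\alpha\sqrt r$.

Let $w=\lceil L^{2/3}\rceil$, and form the set $\mathcal D$ of Lemma A.3 from $(x_j)_{j\in T_0}$ with $\Delta=4^w$. For a subspace $V\subset\mathcal V$ with orthogonal projection $\Pi$, define the norm
$$\|f\|_V^2=\|\Pi^\perp f\|^2+\kappa\|\Pi f\|^2.$$
By compactness, choose $V$ to minimize
$$\frac1{Nw}\sum_{j\in T_0}\sum_{a=1}^w\operatorname{dist}_V^2(x_j,2^a\mathcal D)+\frac{\Lambda\dim V}r.$$
Comparison with $V=0$ gives $\dim V\le Br/\Lambda$. Apply Lemma A.3 in the norm $\|\cdot\|_V$ to obtain $y_j^a$ and $y_j$.

Adjoining to $V$ a unit vector $e\in\mathcal V\cap V^\perp$ lowers the first term of the objective by at least $\frac{1-\kappa}{Nw}\sum_{j,a}\langle y_j^a,e\rangle^2$. Minimality and convexity therefore give
$$\frac1N\sum_{j\in T_0}\langle y_j,e\rangle^2\le\frac{2\Lambda}r.\tag{21}$$

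By (14), $2^ws^{-1/3}\to0$. Lemma A.3(1), (18) and (19) then imply
$$\frac1N\sum_{j\in T_0}y_j(j)\ge(1-\alpha-o(1))\sqrt r.$$
Lemma A.3(2) gives $\frac1N\sum_j\|\Pi y_j\|^2\le B/\kappa$. By (20), the functions $\Pi y_j$ contribute at most $\sqrt{Br/\Lambda}\sqrt{B/\kappa}=\alpha\sqrt r$ to the displayed sum. Applying (20) to the $\Pi^\perp y_j$, we get
$$\frac1N\sum_{j\in T_0}\|\Pi^\perp y_j\|^2\ge(1-3\alpha)^2.$$
Each summand is at most $B_1$. Hence $T_1=\{j\in T_0:\|\Pi^\perp y_j\|\ge1-4\alpha\}$ has at least $\kappa N$ elements.

For $j\in T_1$, put $\xi_j=\Pi^\perp y_j/\|\Pi^\perp y_j\|$. Lemma A.3(2) gives
$$\langle\Pi^\perp y_j,x_j\rangle\ge\|\Pi^\perp y_j\|^2+\kappa\big(\|\Pi y_j\|^2-\langle\Pi y_j,x_j\rangle\big)\ge\|\Pi^\perp y_j\|^2-\alpha/4.$$
Thus
$$\langle\xi_j,x_j\rangle\ge1-5\alpha.\tag{22}$$

Let $H$ be the Gram matrix of the $\xi_j$. Let $\widetilde H$ be the Gram matrix of the $y_j/\|\Pi^\perp y_j\|$ in the inner product of $\|\cdot\|_V$. By (21) and Lemma A.3,
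$$H\preceq\widetilde H,\qquad \|H\|_{\rm op}\le8\Lambda N/r,\qquad |\widetilde H_{jl}|\le4B_1,\tag{23}$$
and $|\widetilde H_{jl}|=O(L^{-4/3})$ for nonexceptional pairs.

**Step 3: choosing a scale and removing intermediate values.** Let $q$ be a large fixed integer, chosen below. Put $Q=4^q$ and $\lambda_k=\sqrt{L/k}$, and define
$$\varphi(t)=\mathbf 1_{t>1/Q}\min\{1,Q/t\},\qquad b_j(k)=\frac1N\sum_i\xi_j(i)^2\,\varphi(\lambda_k|\xi_j(i)|).$$
Consecutive values of $\lambda_k$ differ by a factor of two, so $\sum_kb_j(k)\le4q+2\le6q$.

Choose $(j,k)$ uniformly in $T_1\times\mathcal K$. By (22) and (18), $\langle\xi_j,x_j^k\rangle$ has mean at least $1-5\alpha$ and second moment at most $B/\kappa$. It is therefore at least $1-6\alpha$ with probability at least $2p_0$, where $p_0=\alpha^2\kappa/(2B)$. By Markov's inequality, $b_j(k)>6q/(p_0|\mathcal K|)$ has probability at most $p_0$.

We can thus fix $k\in\mathcal K$ and $T\subset T_1$ such that
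$$|T|\ge p_0\kappa N,\qquad \langle\xi_j,x_j^k\rangle\ge1-6\alpha,\qquad b_j(k)\le C_1q/L\quad(j\in T),\tag{24}$$
where $C_1=180C/p_0$. Neither $C_1$ nor $p_0\kappa$ depends on $q$. From now on $\lambda=\lambda_k$, and all Gram matrices are indexed by $T$.

Let $m_j=\xi_j\mathbf 1\{1/Q<\lambda|\xi_j|\le Q\}$, so that $\|m_j\|^2\le C_1q/L$. Apply Lemma A.3 to $(m_j)_{j\in T}$ in $\mathcal H$, with $q$ scales and $\Delta=16^w$. Write its output as $\mu_j=m_j-\sum_lh_{jl}m_l$, and put
$$\nu_j=\mu_j+\sum_lh_{jl}\xi_l.$$
By (23), separating the exceptional pairs of Step 2 from the others,
$$\Big\|\sum_lh_{jl}\xi_l\Big\|^2\le4^q\big(O(L^{-4/3})+8B_1w4^{-w}\big)=o(1/L).$$
Consequently $\|\nu_j\|^2\le2C_1q/L$. Outside the exceptional pairs of this second application,
$$|\langle\nu_j,\nu_l\rangle|\le\frac{8C_1}{qL}+o(1/L).\tag{25}$$

Define $\zeta_j=(\xi_j-\nu_j)/(1+\sqrt{2C_1q/L})$, so that $\|\zeta_j\|\le1$. Observe that
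$$\xi_j-\nu_j=(\xi_j-m_j)-\sum_lh_{jl}(\xi_l-m_l).$$
By (24), each $\lambda(\xi_l-m_l)$ is the sum of a function bounded by $4^{-q}$ and a function of $L^1$ norm at most $C_1q4^{-q}/k$. Thus $\lambda\zeta_j$ has such a decomposition with bounds $2^{1-q}$ and $C_1q2^{1-q}/k$. For large $q$, the variable $\sigma_1\zeta_j(I_1)$ therefore satisfies (10).

Let $F_j$ be the polynomial of Lemma A.4 evaluated at $(\sigma_t\zeta_j(I_t))_{t\le k}$, and let $F_j'$ be its part of degree at least three.

**Step 4: the nonlinear terms are small.** Let $G$, $Z$ and $R$ be the Gram matrices of $(a_j)$, $(\zeta_j)$ and $(\nu_j)$. Orthogonality of distinct products of signs gives
$$\mathcal E:=r\,\mathbb E\Big\|\frac1N\sum_{j\in T}F_j'a_j\Big\|_2^2\le\sum_{d\ge3}\frac{c_d^2}{d!}\Psi_d,\qquad \Psi_d=\frac r{N^2}\langle G,Z^{\circ d}\rangle\ge0.\tag{26}$$
Here $\circ$ is the entrywise product, and we used $\binom kdk^{-d}\le1/d!$.

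Put $\widetilde R=2\widetilde H+2R$. By (23) and (25), all its entries are at most $9B_1$ in absolute value. All but $Ne^{o(L)}$ of them are at most $\gamma=17C_1/(qL)$ in absolute value.

Let $D=\lceil2L/\log L\rceil$ and $p=\min\{d,D\}$. We have $Z\preceq2H+2R\preceq\widetilde R$. Telescoping $(2H+2R)^{\circ p}-(2R)^{\circ p}$ and applying the Schur product theorem gives
$$Z^{\circ d}\preceq Z^{\circ(d-p)}\circ\Big[(2R)^{\circ p}+2p\,H\circ\widetilde R^{\circ(p-1)}\Big].$$

Pair this inequality with $G$, noting that $|Z_{jl}|\le1$.

- For the first term, use its trace and $\|G\|_{\rm op}\le2N/r$.
- For the nonexceptional entries of the second, use $\sum|G_{jl}H_{jl}|\le\|G\|_F\|H\|_F\le4\sqrt\Lambda N^2/r$. This follows from the operator norm bounds, since both traces are at most $N$.
- For the exceptional entries, use $D(9B_1)^D=e^{o(L)}$ and (14).

We obtain, uniformly in $d$,
$$\Psi_d\le2(4C_1q/L)^p+8p\sqrt\Lambda\,\gamma^{p-1}+e^{-L+o(L)}.$$
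For $d>D$, the first two terms are at most $e^{-2L+o(L)}$. By the last bound in (9), all terms of size at most $e^{-L+o(L)}$ together contribute $o(1)$ to (26). Using $c_d^2\le(C_\alpha L)^d$ for the rest, we get
$$\mathcal E\le2e^{4C_\alpha C_1q}+8\sqrt\Lambda\,C_\alpha L\big(e^{17C_\alpha C_1/q}-1\big)+o(1).$$
The coefficient of $L$ tends to zero as $q$ grows, and the first term is constant once $q$ is fixed. We can therefore fix $q$, depending only on $\eta$ and $C$, so that (10) holds and eventually
$$\frac N{\eta|T|}\sqrt{\mathcal E}\le\alpha\sqrt{2L}.\tag{27}$$

**Step 5: the contradiction.** For the chosen $k$, consider
$$\Xi=\frac{\sqrt r}{|T|}\,\mathbb E\sum_{j\in T}F_j\langle g,a_j\rangle.$$
By (17), the linear parts contribute $\frac{c_1}{|T|}\sum_{j\in T}\langle\zeta_j,x_j^k\rangle$. Since $\|\zeta_j-\xi_j\|=o(1)$, (18) and (24) show that this is at least $(1-3\alpha)(1-6\alpha-o(1))\sqrt{2L}$. By Cauchy–Schwarz, the nonlinear parts are bounded in absolute value by the left side of (27). Hence
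$$\Xi\ge(1-10\alpha-o(1))\sqrt{2L}=(1-\eta/2-o(1))\sqrt{2L}.$$

On the other hand, (16) and $\mathbb E|F_j|\le1+\alpha$ bound the contribution of the unsampled indices by $(1+\alpha)(1-\eta+o(1))\sqrt{2L}$. For a good sample, the Gram matrix of the sampled columns has operator norm at most $3$, and for other samples $g=0$. Since $\mathbb EF_j^2\le e^{(1-\alpha)L}$, the sampled indices contribute at most
$$\frac{\sqrt3}\eta\Big(\frac{r\,e^{(1-\alpha)L}}{|T|}\Big)^{1/2}=o(1).$$
As $(1+\alpha)(1-\eta)<1-\eta/2$, the two bounds on $\Xi$ contradict each other. ∎

### A.5. Proofs of Theorem 3.2 and Corollary 3.3

Appendix A.1 gives the lower bound in (2), including the Gaussian statement. If the upper bound failed, there would be a fixed $\eta\in(0,1)$ and a subsequence of projections with
$$\omega_s(P)\ge1-(1-\eta)\min\{1,\theta\}.$$
In case (b), this contradicts Proposition A.2. In case (a), pass to a further subsequence on which one of the following holds.

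- If $\theta<L^{-2}$, then $\theta L\to0$ and Proposition A.2 applies.
- If $L^{-2}\le\theta\le1$, Proposition A.5 applies.
- If $\theta>1$, choose $s'\in[1,s]$ with $\delta\sqrt{2s'\log(n/s')}=1$. This is possible by continuity, since $\delta\sqrt{2\log n}\to0$. Then $\omega_{s'}(P)\ge\omega_s(P)\ge\eta$, contradicting Proposition A.5 for $s'$.

This proves Theorem 3.2.

Under the hypotheses of Corollary 3.3, $\theta^2\le2(\delta^2+\delta)\log n\to0$. Squaring (2) gives $\epsilon^\star=(2+o(1))\theta$. Its ratio to $(s-1)\delta$ is $(1+o(1))\sqrt{8L/s}\to0$. ∎

### A.6. Proof of Corollary 3.4

We follow the descent argument of Ding et al. (2026). Smoothness and (1) give
$$f(W_{t+1})\le f(W_t)-\frac1{2L_f}\|\nabla f(W_t)P\|_F^2\le f(W_t)-\frac{\Omega_s(P)}{2L_f}\|\nabla f(W_t)\|_F^2.$$
For Gaussian $A$, Theorem 3.2 gives $\Omega_s(P)=(1+o(1))\Omega^\star$ with probability tending to one. Summing over $t$ proves the first bound in (i). Inserting the PL condition proves the second.

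For (ii), let $z\in\mathcal C_s$ be a unit vector attaining $\Omega_s(P)$, and take $f(W)=\frac\mu2\|Wz\|_2^2$. Its gradient $\mu Wzz^\top$ has $s$-effective freedom. The loss is $L_f$-smooth and satisfies the PL condition with equality. Under (1),
$$W_{t+1}z=\big(1-\mu\,\Omega_s(P)/L_f\big)W_tz.$$
The claim follows from the bound $\Omega_s(P)\le(1+o(1))\Omega^\star$ of Theorem 3.2. ∎
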